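# A Short Proof of Saad's Bound for Augmented Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad bounded the minimal residual over an augmented Krylov subspace $K=K_m+\mathcal W$ in terms of the gap between $A\mathcal W$ and an invariant subspace of $A$. This bound is obtained here, for every matrix and every projector onto the invariant subspace, from one application of the triangle inequality to the distance from $AK$. The underlying facts are those of the original proof, which is already short, but its successive minimization problems are removed. The same approach gives a brief proof of the block-Krylov bound in Saad's 1995 report, under its projection hypothesis and with polynomial degree $m-1$ in place of $m$. Examples show that the first bound is attained and that the change of degree in the second is necessary.

## 1 Introduction

A few eigenvalues near the origin can severely delay a restarted Krylov subspace method. A common remedy is to enlarge the search space by approximate eigenvectors, see, e.g., [1, 4] and the survey [9]. The basic estimate for this strategy is Theorem 3.1 of Saad [6]. It says that the residual component in an invariant subspace is damped by a factor $\epsilon$ when the image under $A$ of the added subspace is at a gap $\epsilon$ from that invariant subspace. Bounds of the same type were later used to explain superlinear convergence [8, 7] and to analyze subspace recycling [5].

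The purpose of this paper is to simplify the proof of Saad's theorem. The setting is a linear system

$$Ax=b, \tag{1}$$

with $A\in\mathbb C^{n\times n}$, an initial guess $x_0$, and the residual $r_0=b-Ax_0$. Corrections to $x_0$ are sought in

$$K=K_m+\mathcal W,\qquad K_m=\operatorname{span}\{r_0,Ar_0,\ldots,A^{m-1}r_0\},$$

where $m\ge1$ and $\mathcal W$ is an arbitrary subspace. The minimal residual method selects an $x\in x_0+K$ that minimizes $\|b-Ax\|_2$, and its residual is denoted by $\tilde r$.

The idea is to work throughout with the distance from $AK$. Applying a residual polynomial to $r_0$ does not change this distance, and the gap bounds it on the invariant subspace. Section 2 turns these two remarks into a proof and compares it with earlier ones. Section 3 treats block methods, and Section 4 gives two examples. All references to statements in [6], including the correction in Section 3, are to the 1995 report. The journal version was not consulted.

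Little notation is required. The set of polynomials $q$ of degree at most $k$ with $q(0)=1$ is written $\mathbb P_k^*$. A subspace $U$ is invariant when $AU\subseteq U$. A projector onto $U$ is any idempotent matrix with range $U$, and it need not be orthogonal or commute with $A$. Finally, we put

$$d(z)=\min_{y\in AK}\|z-y\|_2 .$$

By definition $\|\tilde r\|_2=d(r_0)$, and $d(z)$ is unchanged when a vector of $AK$ is added to $z$.

## 2 Nearly Invariant Augmentation Spaces

### 2.1 Main result

Closeness of subspaces is measured in the usual way.

**Definition 2.1** *For subspaces $X$ and $Y$ of $\mathbb C^n$, let $\delta(X,Y)$ be the least number $\delta\geq 0$ such that*

$$\min_{y\in Y}\|x-y\|_2\le\delta\,\|x\|_2\qquad\text{for all }x\in X .$$

*Their gap is $\Theta(X,Y)=\max[\delta(X,Y),\delta(Y,X)]$.*

**Theorem 2.1** (Saad [6, Theorem 3.1]) *Let $U$ be an invariant subspace of $A$ with $\Theta(U,A\mathcal W)=\epsilon$, and let $P_U$ be any projector onto $U$. Then the minimal residual over $K=K_m+\mathcal W$ satisfies*

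$$\|\tilde r\|_2\le\min_{q\in\mathbb P_m^*}\big\{\|q(A)(I-P_U)r_0\|_2+\epsilon\,\|q(A)P_Ur_0\|_2\big\}. \tag{2}$$

**Proof.** Given $q\in\mathbb P_m^*$, set $v=q(A)(I-P_U)r_0$ and $u=q(A)P_Ur_0$. Then

$$\|\tilde r\|_2=d(v+u)\le\|v\|_2+d(u)\le\|v\|_2+\epsilon\|u\|_2. \tag{3}$$

The equality holds because $v+u=q(A)r_0$ differs from $r_0$ by a combination of $Ar_0,\ldots,A^mr_0$, which lies in $AK$. The next step is the triangle inequality. The last is the definition of the gap, since $u\in U$ by invariance and $A\mathcal W\subseteq AK$. ∎

The minimum in (2) exists, since it is the minimum of a norm over the affine subspace formed by the pairs $(v,\epsilon u)$.

The chain (3) also shows which assumptions matter. Only the one-sided condition $\delta(U,AK)\le\epsilon$ is used. The inner product plays no role, so any norm may be taken, provided that it defines both the method and the gap. Invariance and the projector serve only to produce a splitting $q(A)r_0=v+u$ with $u\in U$, and (3) holds for every such splitting, whether or not $U$ is invariant.

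### 2.2 Comparison with earlier proofs

The closest earlier argument, and the shortest proof of (2) previously known to us, is Saad's own. It writes $\|\tilde r\|_2$ as a minimum over $K$, then over $K_m\times\mathcal W$, and then over $\mathbb P_m^*\times\mathcal W$. It splits the objective function, bounds it by a sum, and finally eliminates the variable in $\mathcal W$ by means of the gap. Five displayed minimization problems occur along the way.

In (3) the polynomial is fixed at the outset and the search space is never parametrized. The description of all Krylov residuals by polynomials is replaced by the inclusion $q(A)r_0-r_0\in AK$, and there is no variable in $\mathcal W$ to carry along. The possibility of replacing $\mathcal W$ by $K$, which Saad notes after his proof, is built in.

The gain is one of organization, and no new principle is claimed. Optimality, invariance, the gap and the triangle inequality all appear in [6]. The view of a minimal residual as a distance from a subspace is standard, and it is developed systematically by Eiermann and Ernst [2] and by Eiermann, Ernst and Schneider [3]. Simoncini and Szyld [8] obtain a two-term bound of the same form, with a spectral projector and a subspace generated by earlier iterations, see also [7, Theorem 3.1]. The present proof is a reduction of this circle of ideas to the single line (3).

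### 2.3 Positive definite case

Suppose that $A$ is Hermitian positive definite, with eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and an orthonormal basis of corresponding eigenvectors. Fix $s$ with $\lambda_{s+1}<\lambda_n$. Let $U$ be the span of the first $s$ eigenvectors and $P_U$ the orthogonal projector onto it. With $T_k$ the Chebyshev polynomial of the first kind, define

$$\gamma=\frac{\lambda_n+\lambda_{s+1}}{\lambda_n-\lambda_{s+1}},\qquad q_k(t)=\frac1{T_k(\gamma)}\,T_k\!\left(\gamma-\frac{2t}{\lambda_n-\lambda_{s+1}}\right).$$

Then $q_k\in\mathbb P_k^*$. For $t\in[\lambda_{s+1},\lambda_n]$ the argument of $T_k$ lies in $[-1,1]$, where $|T_k|\le1$. For $t\in[0,\lambda_{s+1}]$ it lies in $[1,\gamma]$, where $T_k$ is positive and nondecreasing. Expanding in the eigenbasis, we get

$$\|q_k(A)z\|_2\le\frac{\|z\|_2}{T_k(\gamma)}\quad(z\in U^\perp),\qquad \|q_k(A)z\|_2\le\|z\|_2\quad(z\in U). \tag{4}$$

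The explicit estimate of [6] now follows as it does there.

**Corollary 2.1** ([6, Corollary 3.4]) *In the positive definite setting above, if $\Theta(U,A\mathcal W)=\epsilon$, then*

$$\|\tilde r\|_2\le\|r_0\|_2\sqrt{T_m(\gamma)^{-2}+\epsilon^2}.$$

**Proof.** By (2) and (4), $\|\tilde r\|_2\le T_m(\gamma)^{-1}\|(I-P_U)r_0\|_2+\epsilon\|P_Ur_0\|_2$. Apply the Cauchy–Schwarz inequality. ∎

## 3 Case of Block Subspaces

In this section $A$ is nonsingular, $S$ is a subspace of dimension $s$ that contains $r_0$, and

$$K=S+AS+\cdots+A^{m-1}S .$$

Theorem 4.1 of [6] compares $\tilde r$ with the result of $m$ steps of GMRES started from a projected residual. Its proof uses the correction $q(A)w_0$, where $w_0\in S$ and $q\in\mathbb P_m^*$. This vector need not belong to $K$, and Example 4.2 shows that the statement itself fails. It becomes correct if one lowers the degree by one or adds one vector to $K$.

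**Theorem 3.1** *With $A$, $S$ and $K$ as above, let $P_U$ be a projector onto any subspace $U$ of dimension $s$, and assume that*

$$AS\cap\operatorname{Null}(P_U)=\{0\}. \tag{5}$$

*Then there is a unique $w_0\in S$ for which $\hat r_0=r_0-Aw_0$ satisfies $P_U\hat r_0=0$, and*

$$\|\tilde r\|_2\le\min_{q\in\mathbb P_{m-1}^*}\|q(A)(I-P_U)\hat r_0\|_2. \tag{6}$$

*For the minimal residual over $K+\operatorname{span}\{A^mw_0\}$, the same bound holds with $\mathbb P_m^*$ in place of $\mathbb P_{m-1}^*$.*

**Proof.** By (5), the map $P_UA:S\to U$ is injective, hence bijective. This gives $w_0$, and $(I-P_U)\hat r_0=\hat r_0$. For $q\in\mathbb P_{m-1}^*$ we have $q(A)w_0\in K$, so

$$q(A)\hat r_0-r_0=(q(A)r_0-r_0)-Aq(A)w_0\in AK .$$

Therefore $\|\tilde r\|_2=d(q(A)\hat r_0)\le\|q(A)\hat r_0\|_2$. Once $A^mw_0$ is added to $K$, the same inclusion holds for all $q\in\mathbb P_m^*$. ∎

The Chebyshev estimate of [6, Theorem 4.2] changes accordingly.

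**Corollary 3.1** *Let $A$, $U$, $P_U$ and $\gamma$ be as in Section 2.3, and assume (5). Then the minimal residual over the block subspace $K$ satisfies*

$$\|\tilde r\|_2\le\frac{\|\hat r_0\|_2}{T_{m-1}(\gamma)}.$$

**Proof.** Take $q=q_{m-1}$ in (6) and use (4), noting that $\hat r_0\in U^\perp$. ∎

## 4 Two Examples

The first example shows that both inequalities in (3) can be equalities, so that neither coefficient in (2) can be reduced.

**Example 4.1** Let $m\ge1$, $0\le\epsilon<1$ and $c=\sqrt{1-\epsilon^2}$. Let $C$ be the cyclic shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_{m+1}\mapsto e_1$ on $\mathbb C^{m+1}$. On pairs $(x,y)$ of vectors in $\mathbb C^{m+1}$, define

$$A(x,y)=(Cx,Cy),\qquad \mathcal W=\{(x,0)\},\qquad U=\{(cx,\epsilon x)\},\qquad P_U(x,y)=(x,\epsilon x/c).$$

Then $U$ is invariant, $A\mathcal W=\mathcal W$, and $\Theta(U,A\mathcal W)=\epsilon$. For $\alpha,\beta>0$, take

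$$r_0=\alpha\,(0,e_1)+\beta\,(ce_1,\epsilon e_1).$$

The unit vector $(0,e_1)$ is orthogonal to $A\mathcal W$ and to $Ar_0,\ldots,A^mr_0$, hence to $AK$. Its inner product with $r_0$ is $\alpha+\epsilon\beta$, so $\|\tilde r\|_2\ge\alpha+\epsilon\beta$. The expression in braces in (2) has this same value at $q=1$. Thus (2) is an equality.

The second example shows, for every $m\geq1$, that $\mathbb P_{m-1}^*$ cannot be replaced by $\mathbb P_m^*$ in (6).

**Example 4.2** Let $A=\operatorname{diag}(1,2,\ldots,m+3)$ and let $P_U$ be the orthogonal projector onto $U=\operatorname{span}\{e_1,e_2\}$. Take

$$r_0=e_1+e_3+e_4+\cdots+e_{m+2},\qquad S=\operatorname{span}\{r_0,e_2\}.$$

Since $P_UAr_0=e_1$ and $P_UAe_2=2e_2$, condition (5) holds and $w_0=r_0$. The vector $\hat r_0=r_0-Ar_0$ lies in $\operatorname{span}\{e_3,\ldots,e_{m+2}\}$, so $q(A)\hat r_0=0$ for

$$q(t)=\prod_{j=3}^{m+2}(1-t/j)\in\mathbb P_m^* .$$

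A bound of degree $m$ would therefore give $\tilde r=0$. However, $K=K_m+\operatorname{span}\{e_2\}$, so $\tilde r=p(A)r_0+\tau e_2$ for some $p\in\mathbb P_m^*$ and some scalar $\tau$. This can vanish only if $p$ has the $m+1$ zeros $1,3,4,\ldots,m+2$, which is impossible.

For $m=1$ the example gives $\|\tilde r\|_2=2/\sqrt{10}$, $\|\hat r_0\|_2=2$ and $\gamma=7$. Since $2/\sqrt{10}>2/7$, the denominator in Corollary 3.1 cannot in general be replaced by $T_m(\gamma)$ either.

## References

[1] A. Chapman and Y. Saad. Deflated and augmented Krylov subspace techniques. *Numer. Linear Algebra Appl.*, 4:43–66, 1997.

[2] M. Eiermann and O. G. Ernst. Geometric aspects of the theory of Krylov subspace methods. *Acta Numerica*, 10:251–312, 2001.

[3] M. Eiermann, O. G. Ernst, and O. Schneider. Analysis of acceleration strategies for restarted minimal residual methods. *J. Comput. Appl. Math.*, 123:261–292, 2000.

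[4] R. B. Morgan. A restarted GMRES method augmented with eigenvectors. *SIAM J. Matrix Anal. Appl.*, 16:1154–1171, 1995.

[5] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti. Recycling Krylov subspaces for sequences of linear systems. *SIAM J. Sci. Comput.*, 28:1651–1674, 2006.

[6] Y. Saad. Analysis of augmented Krylov subspace methods. Report, University of Minnesota, September 1, 1995. Journal version: *SIAM J. Matrix Anal. Appl.*, 18:435–449, 1997.

[7] C. E. Schaerer, D. B. Szyld, and P. J. Torres. A posteriori superlinear convergence bounds for block conjugate gradient. arXiv:2107.10320, 2021.

[8] V. Simoncini and D. B. Szyld. On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods. *SIAM Review*, 47:247–272, 2005.

[9] K. M. Soodhalter, E. de Sturler, and M. E. Kilmer. A survey of subspace recycling iterative methods. *GAMM-Mitt.*, 43:e202000016, 2020.
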